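\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{\mathfrak M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\polylog}{polylog}
\allowdisplaybreaks

\title{The Minimax Rate of Mean Estimation from\\ Doubly Corrupted and Heterogeneous Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

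\begin{document}
\maketitle

\begin{abstract}
Each of $N$ users holds $n$ samples in $\R^d$, with covariance at most the identity and mean within $\sqrt\beta$ of a target. An adversary rewrites all the data of $\eps N$ users and $k=\lfloor\alpha n\rfloor$ samples of every other user. For small $\eps,\alpha,\beta$, Aliakbarpour, Braverman, Liu and Yin gave a sum-of-squares algorithm with error $O(\sqrt{\alpha+\beta+\eps/n})$, and proved this optimal when $\alpha n\ge4\log(4/\eps)$.

We show that the term $\sqrt\alpha$ is not optimal in general, and we determine the minimax error. For all $\eps,\alpha\le0.49$, at confidence $1-\delta$, it is of order
\[
\sqrt{\beta+\frac\eta n}+\frac{k\log(eL/k)}{\sqrt{nL}},\qquad
\eta=\eps+\frac{d+\log(1/\delta)}N,\qquad L=\max\Big\{k,\min\Big\{n,\log\frac1\eta\Big\}\Big\}.
\]
The second term ranges from $\sqrt\alpha$ down to $\alpha\log(1/\alpha)$. The estimator that goes below $\sqrt\alpha$ takes time exponential in $d$. We also give a nearly linear-time algorithm with error $O(\sqrt{\alpha+\beta+\eta/n})$. It needs no knowledge of $\eps,\alpha,\beta$, and it extends to all $\eps,\alpha<1/2$, where nearly three quarters of the data may be corrupted. This answers the questions of Aliakbarpour et al.\ about sub-Gaussian rates and running time.
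\end{abstract}

\section{Introduction}

Data pooled from many sources can be wrong at two levels. Some sources are fabricated outright, and honest sources contain a few bad records. Honest sources may also sample slightly different populations. Aliakbarpour, Braverman, Liu and Yin~\cite{ABLY} introduced a model of mean estimation with all three effects. They showed that batches of size $n$ reduce the cost of an $\eps$-fraction of bad sources from $\sqrt\eps$ to $\sqrt{\eps/n}$. In their bound, an $\alpha$-fraction of bad records still costs $\sqrt\alpha$, as it does without batches.

This paper shows that batches can reduce the second cost as well, and determines by how much. The reason is that the adversary cannot move its budget between batches. In the rare batches with unusually many extreme samples, the budget is too small to hide the truth.

\subsection{Problem Setup}

\begin{problem}[\cite{ABLY}]\label{prob}
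Let $\eps,\alpha\in[0,1/2)$, $\beta\ge0$ and $k=\lfloor\alpha n\rfloor$. The clean samples $z_{i,j}\sim P_i$, for $i\in[N]$ and $j\in[n]$, are independent. The distribution $P_i$ on $\R^d$ has covariance $\Sigma_i\preceq\I$ and mean $\mu_i$, where $\|\mu_i-\mu\|\le\sqrt\beta$. After seeing all samples, an adversary replaces the batches of at most $\eps N$ users, and at most $k$ samples of each remaining user. From the resulting points $x_{i,j}$, estimate $\mu$ in Euclidean norm.
\end{problem}

Throughout, $e^{-Nn}\le\delta\le1/10$. The \emph{minimax error} $\MM$ is the infimum of the radii $r$ for which some estimator satisfies $\Pr[\|\widehat\mu-\mu\|>r]\le\delta$ on every instance. Estimators and adversaries may be randomized.

\paragraph{What was known}
The main theorem of~\cite{ABLY} assumes that $\eps,\alpha,\beta$ are known and below sufficiently small constants. It gives, in time $(Nnd+d^2)^{O(1)}$,
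\begin{equation}\label{eq:old}
\|\widehat\mu-\mu\|=O\Big(\sqrt{\alpha+\beta+\eps/n}\Big)
\quad\text{provided that}\quad
Nn=\Omega\Big(\frac{d\log(d/\delta)}{\alpha+\beta+\eps/n}\Big).
\end{equation}
The matching lower bound there assumes $\alpha n\ge4\log(4/\eps)$. This leaves two questions, the second of which is raised in~\cite{ABLY}.

\begin{question}\label{q1}
What is the minimax error when no relation between $\alpha n$ and $\eps$ is assumed?
\end{question}
\begin{question}\label{q2}
Can $d\log(d/\delta)$ in~\eqref{eq:old} be replaced by $d+\log(1/\delta)$, and can the algorithm be made fast?
\end{question}

\subsection{Main Results}

Define
\[
\eta=\eps+\frac{d+\log(1/\delta)}N,\qquad
L=\max\{k,\min\{n,\log(1/\eta)\}\},\qquad
\rho=\frac{k\log(eL/k)}{\sqrt{nL}},
\]
with $\rho=0$ if $k=0$. The first theorem answers Question~\ref{q1}.

\begin{theorem}[Minimax rate]\label{thm:minimax}
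For all $\eps,\alpha\in[0,0.49]$, $\beta\ge0$ and $N,n,d\ge1$, with universal constants,
\[
\MM=\Theta\left(\sqrt{\beta+\frac\eps n+\frac{d+\log(1/\delta)}{Nn}}+\rho\right).
\]
\end{theorem}

For $k\ge1$ we have $\rho=\sqrt{k/n}\cdot\log(ex)/\sqrt x$ with $x=L/k$. So $\rho=o(\sqrt\alpha)$ as $L/k\to\infty$, and the side condition in the lower bound of~\cite{ABLY} cannot be dropped. For example, take $\beta=0$, $\alpha=\eps=1/n$, $N\ge nd$ and constant $\delta$. The minimax error is then $\Theta(\log\log n/\sqrt{n\log n})$, whereas~\eqref{eq:old} gives $1/\sqrt n$. At the extreme $\eta\le e^{-n}$, with $\beta=0$ and $\alpha n\ge1$, it is $\Theta(\alpha\log(1/\alpha))$.

The second theorem answers Question~\ref{q2}. Put
\[
\kappa=1-2\eps,\qquad h=\lceil n/2\rceil-k\ge1,\qquad t=\log(5/\delta),\qquad d_*=\max_i\tr\Sigma_i\le d,
\]
\[
\Gamma_0=\frac n{n-2k}\,\kappa^{-1/h},\qquad \Gamma=\Gamma_0\exp\Big(\frac{2t}{\kappa Nh}\Big).
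\]

\begin{theorem}[Nearly linear time]\label{thm:fast}
There is a randomized algorithm whose only inputs are the data and $\delta$, and which uses $Nnd\cdot\polylog(Nnd)\cdot\log(1/\delta)$ arithmetic operations, with the following guarantee. For all $\eps,\alpha<1/2$ and $\beta\ge0$, with probability at least $1-\delta$,
\[
\|\widehat\mu-\mu\|=O(r_*),\qquad r_*=\sqrt\beta+\sqrt{\Gamma-1}+\Gamma\sqrt{\frac{d_*}{\kappa Nn}}.
\]
In particular, if $\eps,\alpha\le0.49$, then
\begin{equation}\label{eq:fast}
\|\widehat\mu-\mu\|=O\left(\sqrt{\frac kn+\beta+\frac\eps n+\frac{d_*+\log(1/\delta)}{Nn}}\right).
\end{equation}
\end{theorem}

Thus the error in~\eqref{eq:old} is reached from $O((d+\log(1/\delta))/(\alpha+\beta+\eps/n))$ samples. By Theorem~\ref{thm:minimax}, the bound~\eqref{eq:fast} is minimax optimal whenever $k=0$ or $L=O(k)$. The algorithm also degrades at the right speed as $\eps\to1/2$.

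\begin{theorem}[Near the breakdown point]\label{thm:break}
Let $0.49\le\eps<1/2$, $\alpha<1/2$ and $\kappa N\ge\Gamma_0(d+t)$. Then $\MM=\Theta(\sqrt\beta+\sqrt{\Gamma_0-1})$, and the algorithm of Theorem~\ref{thm:fast} attains this rate.
\end{theorem}

\begin{remark}
The estimator used for Theorem~\ref{thm:minimax} when $L\gg k$ needs $k$ and $L$, and takes time exponential in $d$. Whether $\rho$ is attainable in polynomial time remains open. The lower bound uses two user distributions with the same mean, as Problem~\ref{prob} permits. If all $P_i$ must be identical, the upper bounds still apply, but we do not claim that the factor $\log(eL/k)$ is needed. We also make no claim of sharpness for $\eps<0.49<\alpha$. Constants are not optimized.
\end{remark}

\subsection{Related Work}

\paragraph{Learning from corrupted batches}
Untrusted batches were introduced in~\cite{QV}. The closest work to this one is~\cite{ABLY}. Later papers treat batch contamination together with privacy and other moment conditions~\cite{NBY}, in multi-task learning~\cite{TLA}, and for discrete distributions~\cite{KMMMU}. Their adversaries act on whole batches. Outliers combined with bounded local shifts are treated in~\cite{PP}. We know of no earlier bound below $\sqrt{k/n}$ for Problem~\ref{prob}.

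\paragraph{Robust and heavy-tailed statistics}
For one level of corruption, filtering goes back to~\cite{DKKLMS} and nearly linear time to~\cite{CDG}. Robust sub-Gaussian rates were obtained in~\cite{DL,DKP,HLZ}. For $n=1$ the rate in Theorem~\ref{thm:break} is the known $\sqrt{\eps/(1-2\eps)}$~\cite{CSS}; our contribution concerns batches.

Several tools below are borrowed. Lemma~\ref{lem:count} is a version of the uniform median-of-means bound of Lugosi and Mendelson~\cite{LM}. Lemma~\ref{lem:round} is the Gaussian rounding argument of~\cite{DL,HLZ}. Adaptation follows Lepski's method~\cite{Lep}, which was applied to unknown corruption levels in~\cite{JOR}. The use of a logarithmic influence function with tractable exponential moments is due to Catoni~\cite{Cat}. For small and known parameters, the bound~\eqref{eq:fast} is a short step from these methods once the blocks respect the batches. Most of the work in Theorem~\ref{thm:fast} goes into the full range of unknown parameters.

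\paragraph{List-decodable mean estimation}
When $\eps$ and $\alpha$ are both large, the clean points are a minority, as in~\cite{CSV}. We take the matrix-power potential for fast filtering from the list-decoding algorithm of~\cite{DKKLT}. Here the batch structure lets us return a single answer.

\section{Technical Overview}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\ip AB=\tr(AB)$ for symmetric matrices. Clipping is denoted by $[x]_T=\max\{-T,\min\{x,T\}\}$, and $x_+=\max\{x,0\}$. Suprema over $v$ range over unit vectors. The median of an even number of values is the average of the middle two.

\subsection{Going Below $\sqrt\alpha$: Solving Question~\ref{q1}}

The usual $\sqrt\alpha$ lower bound erases an atom of mass about $\alpha$. The number of copies of the atom exceeds the budget in an $e^{-O(k)}$ fraction of the batches. If that fraction is much larger than $\eta$, those batches can be used. So we want a statistic that gives exponentially large weight to rare batches and still locates the mean.

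Since $e^{\pm\arsinh y}=\sqrt{1+y^2}\pm y$, i.i.d.\ variables $y_1,\dots,y_n$ satisfy
\[
\E\sinh\Big(\sum_j\arsinh y_j\Big)=\frac{(c+u)^n-(c-u)^n}2,\qquad u=\E y_1,\quad c=\E\sqrt{1+y_1^2}.
\]
The right side has the sign of $u$, whatever the distribution. We scale the samples by about $\sqrt{L/n}$ and clip them at about $L/k$. A shift $r$ of the mean then changes the exponent by about $r\sqrt{nL}$. The adversary changes it by $O(k\log(eL/k))$. Equating the two gives $\rho$.

For the lower bound, we mix two types of users. One type carries its mean in rare, distant samples, and the other carries it in a slight bias among frequent, nearby samples. A cascade of deletions, followed by single sign flips, makes all signs exactly uniform.

\subsection{A Fast Algorithm: Solving Question~\ref{q2}}

We cut the data into blocks that respect the batches. In any direction, we take the median of the block means within each user, and then the median across users. This gives a one-dimensional estimate that is accurate in all directions at once. We then filter the block means, centering every projection at this estimate. Because the center is already accurate, the filter needs only a constant fraction of clean blocks. The example against filtering in~\cite{ABLY} concerns a first stage that ignores user identities, so it does not apply here.

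\appendix

\paragraph{Roadmap}
Section~\ref{sec:pre} collects tools, and Section~\ref{sec:filter} analyzes the filter. Section~\ref{sec:fast} proves Theorem~\ref{thm:fast} and the upper bound in Theorem~\ref{thm:break}. Section~\ref{sec:tilt} proves the upper bound in Theorem~\ref{thm:minimax}. Section~\ref{sec:hard} proves both lower bounds.

\section{Preliminaries}\label{sec:pre}

The random functions in this section are continuous on the sphere, so suprema can be taken over a countable dense set.

\begin{fact}[Vector contraction~\cite{Mau}]\label{fac:contr}
Let $f_i$ be real-valued and $\phi_i$ vector-valued, with $|f_i(v)-f_i(v')|\le\|\phi_i(v)-\phi_i(v')\|$. For independent uniform signs $\sigma_i,\sigma_{ij}$,
\[
\E\sup_v\sum_i\sigma_if_i(v)\le\sqrt2\,\E\sup_v\sum_{i,j}\sigma_{ij}\phi_i(v)_j .
\]
\end{fact}

\begin{fact}[Self-bounding functions~{\cite[Theorem 6.12]{BLM}}]\label{fac:self}
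Let $Z=\sup_v\sum_if_i(v)$, where the $f_i$ are independent random functions with values in $[0,1]$. Then $\log\E e^{\lambda Z}\le(e^\lambda-1)\E Z$. Consequently $\Pr[Z\ge u]\le(e\,\E Z/u)^u$ for $u>0$.
\end{fact}

\begin{lemma}\label{lem:unif}
Let $(f_i,A_i)$ be independent pairs, each consisting of a bounded random function and a random matrix, with $|f_i(v)-f_i(v')|\le\|A_i(v-v')\|$. Then
\[
\E\sup_v\sum_i(f_i(v)-\E f_i(v))\le3\Big(\sum_i\E\|A_i\|_F^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Symmetrization and Fact~\ref{fac:contr} bound the left side by $2\sqrt2\,\E\|\sum_iA_i^\top\sigma^{(i)}\|$, where the $\sigma^{(i)}$ are independent sign vectors. The expected square of this norm is $\sum_i\E\|A_i\|_F^2$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $Y_1,\dots,Y_K$ be independent and centered, with $\E Y_iY_i^\top\preceq\I/m$ and $\E\|Y_i\|^2\le d_*/m$. For $A\ge1$ put $r=20(\sqrt{A/m}+A\sqrt{d_*/(Km)})$. Then, for every $u>0$,
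\[
\Pr\Big[\sup_v\#\{i:\ip v{Y_i}>r\}\ge u\Big]\le\Big(\frac K{Au}\Big)^u .
\]
\end{lemma}
\begin{proof}
Let $\chi$ equal $0$ below $r/2$, equal $1$ above $r$, and be linear in between. The count is at most $Z=\sup_v\sum_i\chi(\ip v{Y_i})$. Chebyshev's inequality and Lemma~\ref{lem:unif} give
\[
\E Z\le\frac{4K}{mr^2}+\frac6r\sqrt{\frac{Kd_*}m}\le\frac{0.31K}A\le\frac K{eA}.
\]
Now apply Fact~\ref{fac:self}.
\end{proof}

\begin{lemma}\label{lem:round}
Suppose $\sup_v\#\{i\in[K]:|\ip v{Y_i}|>r\}\le K/16$. Then some $w\in[0,1]^K$ has $\sum_iw_i\ge7K/8$ and $\sum_iw_iY_iY_i^\top\preceq100Kr^2\I$.
\end{lemma}
\begin{proof}
Fix $X\succeq0$ of trace one, and draw $g\sim\mathcal N(0,X)$. If $Y_i^\top XY_i>100r^2$, then $\Pr[|\ip g{Y_i}|\le4r]\le0.32$. Also $\Pr[\|g\|>4]\le1/16$. So $|\ip g{Y_i}|>r\|g\|$ with probability at least $1/2$, and there are at most $K/8$ such indices. Giving them weight zero and the others weight one yields $\sum_iw_iY_i^\top XY_i\le100Kr^2$. This expression is bilinear in $(w,X)$, so the minimax theorem provides one $w$ that works for all $X$.
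\end{proof}

\section{Filtering With a One-Dimensional Oracle}\label{sec:filter}

\begin{definition}
An \emph{$r$-oracle} is an odd function $M:\R^d\to\R$ with $|M(u)-\ip u\mu|\le r\|u\|$ for all $u$. An \emph{$r$-core} of $y_1,\dots,y_K$ is a vector $w^*\in[0,1]^K$ with
\[
\sum_iw_i^*\ge K/8,\qquad \sum_iw_i^*(y_i-\mu)(y_i-\mu)^\top\preceq Kr^2\I .
\]
\end{definition}

For nonzero $w\in[0,1]^K$, let $\bar y_w$ be the weighted mean, and put
\begin{equation}\label{eq:S}
S(w)=\sum_iw_i(y_i-\bar y_w)(y_i-\bar y_w)^\top=\frac1{2\sum_iw_i}\sum_{i,j}w_iw_j(y_i-y_j)(y_i-y_j)^\top .
\end{equation}
We have $u^\top S(w)u=\min_a\sum_iw_i(\ip u{y_i}-a)^2$. In particular, $w'\le w$ implies $S(w')\preceq S(w)$.

\begin{algo}\label{alg:filter}
The input is $y_1,\dots,y_K$, $M$ and $\delta$. Put $p=\lceil\log_2(2d)\rceil$ and $J=\lceil C\log(Kd/\delta)\rceil$, with $C$ a large constant. Let $c=(M(e_1),\dots,M(e_d))$.

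Make one run for each $a\in[64]$. Start with $w$ equal to the indicator of the $\lceil aK/64\rceil$ points nearest to $c$, and repeat the following $(2p+1)^2+1$ times.
\begin{enumerate}
\item Add $\bar y_w$ to the output list, and let $S=S(w)$.
\item Draw fresh $g_1,\dots,g_J\sim\mathcal N(0,\I)$. Let $u_j=S^pg_j$, $V=\frac1J\sum_ju_ju_j^\top$ and $\Lambda=\ip VS/8$. If $\Lambda=0$, end the run.
\item Compute the scores $\phi_i=\frac1J\sum_j(\ip{u_j}{y_i}-M(u_j))^2$.
\item Replace $w$ by $w_i'=w_i(1-\xi\phi_i)_+$, where $\xi>0$ is chosen so that $\sum_iw_i'\phi_i=\Lambda$.
\end{enumerate}
\end{algo}

The sum in step 4 is continuous and piecewise linear in $\xi$, and it decreases from at least $\ip VS$ to $0$. So $\xi$ exists and can be found by sorting. The matrices $S$ and $V$ are never formed, and a product with $S$ costs $O(Kd)$ operations.

\begin{lemma}\label{lem:filter}
Let $r>0$. Suppose that $M$ is an $r$-oracle and that the points have an $r$-core. With probability at least $1-\delta/5$, one of the $O(\log^2(2d))$ listed points is within $O(r)$ of $\mu$.
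\end{lemma}
\begin{proof}
\textbf{A good start.} We have $\|c-\mu\|\le r\sqrt d$. By Markov's inequality, the points within $9r\sqrt d$ of $c$ carry $w^*$-mass at least $7K/64$. Let $K_0$ be their number, and consider the run with the largest $a$ such that $aK/64\le K_0$. It keeps only such points and omits fewer than $K/64$ of them. So initially
\[
\sum_iw_i^*w_i\ge6K/64,\qquad \tr S\le81Kr^2d .
\]

\textbf{The sketch.} For fixed $x$, the chi-square tail bound shows that $x^\top Vx$ is within a factor $2$ of $x^\top S^{2p}x$, except with probability $2e^{-J/16}$. Apply this in every round of the run to all $y_i-y_j$ and all coordinate vectors. By~\eqref{eq:S} and a union bound, with probability at least $1-\delta/5$ every round satisfies $\tr V\le2\tr S^{2p}$ and
\[
\tfrac12\ip{S^{2p}}{S(\tilde w)}\le\ip V{S(\tilde w)}\le2\ip{S^{2p}}{S(\tilde w)}\quad\text{for all }\tilde w .
\]
Assume this event. Then $\Lambda=0$ only if $S=0$.

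\textbf{Progress.} Let $S'=S(w')\preceq S$. A unit eigenvector $x$ of $S'$ with eigenvalue $\lambda$ satisfies $x^\top S^{2p}x\ge(x^\top Sx)^{2p}\ge\lambda^{2p}$. Therefore
\[
\tr (S')^{2p+1}\le\ip{S^{2p}}{S'}\le2\ip V{S'}\le2\sum_iw_i'\phi_i=2\Lambda\le\tfrac12\tr S^{2p+1}.
\]
The potential $\tr S^{2p+1}$ starts at no more than $(81Kr^2d)^{2p+1}$. Hence some round begins with $\|S\|\le2^{12}Kr^2$.

\textbf{The core survives.} Consider a round before the first such round. The core and oracle properties give
\[
\sum_iw_i^*\phi_i\le4Kr^2\tr V\le8Kr^2\tr S^{2p}.
\]
Since $d^{1/(2p+1)}\le2$, H\"older's inequality gives $\tr S^{2p+1}\ge\frac12\|S\|\tr S^{2p}$. Thus $\Lambda\ge\frac1{32}\|S\|\tr S^{2p}$, and so $\sum_iw_i^*\phi_i\le\Lambda/16$.

The round therefore lowers $\sum_iw_i^*w_i$ by at most $\xi\Lambda/16$. It lowers $\sum_iw_i$ by at least $\xi\sum_iw_i'\phi_i=\xi\Lambda$. The total weight is at most $K$, so all these rounds together lower $\sum_iw_i^*w_i$ by at most $K/16$.

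At the first round with $\|S\|\le2^{12}Kr^2$ we thus have $\sum_iw_i^*w_i\ge K/32$. For every unit $v$,
\[
\frac K{32}\ip v{\bar y_w-\mu}^2\le2\sum_iw_i^*\ip v{y_i-\mu}^2+2v^\top Sv=O(Kr^2).\qedhere
\]
\end{proof}

\section{Learning From Doubly Corrupted Batches in Nearly Linear Time}\label{sec:fast}

\subsection{Algorithmic Design and Proof of Theorem~\ref{thm:fast}}

For each power of two $m\le Nn$, arrange the samples into disjoint \emph{blocks} and \emph{groups}, discarding leftovers.
\begin{itemize}
\item If $m\le n$, each user is a group, split into $b=\lfloor n/m\rfloor$ blocks of $m$ samples.
\item If $m>n$, each group consists of $\lceil m/n\rceil$ users and forms $b=1$ block.
\end{itemize}
In both cases there are at least $Nn/(4m)$ blocks. For a unit vector $v$, project the observed block means on $v$. Let $M_m(v)$ be the median, over the groups, of the median within each group.

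Let $C_0=1+160e^7$. Combine the scales by
\[
\widetilde M_1=M_1,\qquad \widetilde M_m=\widetilde M_{m/2}+\big[M_m-\widetilde M_{m/2}\big]_{3C_0/\sqrt m}\,.
\]
Let $M$ be the last of these functions, extended homogeneously to $\R^d$. It is odd.

\begin{algo}\label{alg:main}
For each $m$, run Algorithm~\ref{alg:filter} with this $M$ on the observed block means at scale $m$. Let $\mathcal L$ be the union of the lists. Output a point $y\in\mathcal L$ that minimizes
\[
\operatorname{def}(y)=\max\big\{|\ip vy-M(v)|:\ v=(y-y')/\|y-y'\|,\ y'\in\mathcal L\setminus\{y\}\big\},
\]
where an empty maximum is zero.
\end{algo}

For the analysis, put
\[
\tau=\beta+\frac{k+\log(1/\kappa)}n+\frac{d_*+t}{\kappa Nn}.
\]
Since $\Gamma-1\ge\log\Gamma$ and $h\le n$, we have $\sqrt\tau\le r_*$. Let $m_*$ be the largest power of two with $m_*\tau\le1/16$, or $m_*=1$ if there is none. Then $m_*\le Nn$ and $1/m_*\le32\tau$. Note also that $1\le t\le2Nn$.

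\begin{lemma}[Oracle]\label{lem:oracle}
With probability at least $1-3\delta/5$, $M$ is an $O(r_*)$-oracle.
\end{lemma}
\begin{lemma}[Core]\label{lem:core}
With probability at least $1-\delta/5$, the observed block means at scale $m_*$ have an $O(\sqrt\tau)$-core.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
By Lemmas~\ref{lem:oracle}, \ref{lem:core} and~\ref{lem:filter}, with probability at least $1-\delta$ the function $M$ is an $O(r_*)$-oracle and some $y^*\in\mathcal L$ is within $O(r_*)$ of $\mu$. Then $\operatorname{def}(y^*)=O(r_*)$. Using the direction between $\widehat\mu$ and $y^*$, we get
\[
\|\widehat\mu-y^*\|\le\operatorname{def}(\widehat\mu)+\operatorname{def}(y^*)\le2\operatorname{def}(y^*)=O(r_*).
\]

One evaluation of $M$ costs $O(Nnd+Nn\log(Nn))$ operations. On a coordinate vector it costs only $O(Nn\log(Nn))$. There are $\polylog(Nnd)$ rounds and list entries, and each round uses $J$ evaluations and $O(pJ)$ products with $S$. This gives the running time.

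If $\eps,\alpha\le0.49$, then $\kappa\ge1/50$ and $h\ge n/100$. Hence $\log\Gamma=O(k/n+\eps/n+t/(Nn))=O(1)$, and~\eqref{eq:fast} follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:break}]
Since $\Gamma_0\ge2^{1/h}$, we have $\Gamma_0/h\le2(\Gamma_0-1)$. The assumption on $N$ gives $\Gamma\le\Gamma_0e^{2/h}\le\Gamma_0(1+7/h)$ and $\Gamma^2d/(\kappa Nn)\le64\Gamma_0/n$. So $r_*=O(\sqrt\beta+\sqrt{\Gamma_0-1})$.
\end{proof}

\subsection{The Oracle}

For a block $I$, let $Y_I$ be its clean mean minus the expectation of that mean. The expectation is within $\sqrt\beta$ of $\mu$. At each scale $m$, the vectors $Y_I$ satisfy the hypotheses of Lemma~\ref{lem:count}.

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
\textbf{One scale.} Let $G$ be the number of groups at scale $m$. Put $s=\lceil G/2\rceil-\lfloor\eps N\rfloor$ and $h'=\lceil b/2\rceil-k$, and suppose $s,h'\ge1$. If $m>n$, this forces $k=0$. So every group without a replaced user has at most $k$ altered blocks.

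Suppose $M_m(v)>\ip v\mu+\sqrt\beta+r$. At least $s$ groups without a replaced user have their median above this threshold. Each of them contains $h'$ unaltered blocks with $\ip v{Y_I}>r$. Apply Lemma~\ref{lem:count} to each set of $s$ groups, with $K=sb$ and $u=sh'$, and take a union bound over the at most $(eG/s)^s$ sets. Since $M_m$ is odd, we obtain
\begin{equation}\label{eq:scale}
\sup_v|M_m(v)-\ip v\mu|\le\sqrt\beta+20\Big(\sqrt{\frac Am}+A\sqrt{\frac{d_*}{sbm}}\Big)
\end{equation}
except with probability
\begin{equation}\label{eq:fail}
\Big(\frac{eG}s\Big(\frac b{Ah'}\Big)^{h'}\Big)^s .
\end{equation}

\textbf{The scale $m=1$.} Here $G=N$, $b=n$, $s\ge\kappa N/2$ and $h'=h\ge(n-2k)/2$. Take $A=4e\Gamma$. The base of the outer power in~\eqref{eq:fail} is at most
\[
(2e/\kappa)\,(2e)^{-h}\,\kappa\, e^{-2t/(\kappa N)}\le e^{-t/s}.
\]
So, except with probability $e^{-t}$, the error of $M_1$ is $O(1+r_*)$.

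\textbf{The scales with $m\tau\le1/16$.} We claim that
\begin{equation}\label{eq:three}
h'\ge b/4,\qquad eG/s\le e^{3h'},\qquad sb\ge\kappa Nn/(16m).
\end{equation}
If $m\le n$, then $b\ge n/(2m)\ge8k+8\log(1/\kappa)$, and $s\ge\kappa N/2$. These imply~\eqref{eq:three}. If $m>n$, then $k\le n\tau<1$, so $k=0$ and $h'=b=1$. Also $\eps\le\frac12\log(1/\kappa)\le n/(32m)$. Hence $\eps N\le G/8$ and $s\ge G/4$, and~\eqref{eq:three} follows again.

In particular, $sb\ge(d_*+t)/(16m\tau)\ge d_*$. Take $A=4e^7$. The bound~\eqref{eq:scale} is then at most $C_0/\sqrt m$, and~\eqref{eq:fail} is at most $e^{-sb}\le e^{-t/(16m\tau)}$. Over all these scales, the failure probabilities sum to at most $\sum_{j\ge0}e^{-2^jt}\le2e^{-t}$.

\textbf{Combining the scales.} For $2\le m\le m_*$ we have $|M_m-M_{m/2}|\le3C_0/\sqrt m$, so $\widetilde M_{m_*}=M_{m_*}$. The later steps move the estimate by $O(1/\sqrt{m_*})=O(\sqrt\tau)$ in total. If $\tau\le1/16$, then $M_{m_*}$ has error $O(\sqrt\tau)$. Otherwise $m_*=1$ and $r_*>1/4$, so its error is $O(1+r_*)=O(r_*)$.
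\end{proof}

\subsection{The Core}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Let $K$ be the number of blocks at scale $m_*$. At least a quarter of them are unaltered. If $m_*=1$, the unaltered fraction is at least $(1-\eps)(1-\alpha)$. Otherwise, the proof of~\eqref{eq:three} shows that it is at least $\frac12\cdot\frac78$.

Also $K\ge t/2$. Indeed, $K=Nn$ if $m_*=1$, and $K\ge4\tau Nn$ otherwise.

Apply Lemma~\ref{lem:count} with $u=K/32$ and $A=32e^{64}$. Its radius is $r=O(\sqrt\tau)$, and its failure probability is $e^{-2K}\le e^{-t}$. Using both $v$ and $-v$, the vectors $Y_I$ satisfy the hypothesis of Lemma~\ref{lem:round}. Take the weights from that lemma, and set those of the altered blocks to zero. Mass at least $K/8$ remains. Each unaltered block mean $y_I$ satisfies $(y_I-\mu)(y_I-\mu)^\top\preceq2Y_IY_I^\top+2\beta\I$, so these weights form an $O(\sqrt\tau)$-core.
\end{proof}

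\section{Learning With Error Below $\sqrt\alpha$}\label{sec:tilt}

\subsection{The Estimator and Proof of the Upper Bound in Theorem~\ref{thm:minimax}}

If $k=0$, or $\beta\ge k/n$, or $L<10^4k$, then $\sqrt{k/n}=O(\sqrt\beta+\rho)$ and~\eqref{eq:fast} suffices. So assume throughout this section that
\[
k\ge1,\qquad \beta<k/n,\qquad L\ge10^4k .
\]
Then $L\le n$ and $\eta\le e^{-L}$. Set
\[
\ell=L/100,\qquad \theta=\sqrt{\ell/n},\qquad T=\ell/k\ge100,\qquad B=e^{12\ell}.
\]
Let $\psi(y)=\arsinh([y]_T)$ and $F(x)=[\sinh x]_B$. For a unit vector $v$ and $a\in\R$, define
\[
W_v(a)=\frac1N\sum_{i=1}^NF\Big(\sum_{j=1}^n\psi\big(\theta(\ip v{x_{i,j}}-a)\big)\Big).
\]
This function of $a$ is continuous and nonincreasing, and it changes sign.

\begin{algo}
Take a $1/2$-net $\mathcal V$ of the unit sphere, of size at most $5^d$. For each $v\in\mathcal V$, find a root $a_v$ of $W_v$. Output a minimizer $\widehat\mu$ of $y\mapsto\max_{v\in\mathcal V}|\ip vy-a_v|$.
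\end{algo}

Changing $k$ samples changes an inner sum by at most $\Xi=2k\arsinh T$. Put
\[
r=\sqrt\beta+\frac{4\Xi}{n\theta}=O(\sqrt\beta+\rho).
\]
In terms of the clean data, define
\[
y_{i,j}(v)=\theta(\ip v{z_{i,j}-\mu}+r),\qquad U_i(v)=\sum_j\psi(y_{i,j}(v)).
\]

\begin{lemma}[Expectation]\label{lem:exp}
For all $i$ and unit $v$, we have $\E\sum_jy_{i,j}(v)^2\le2\ell$ and $\E F(U_i(v)-\Xi)\ge3/4$.
\end{lemma}
\begin{lemma}[Uniform concentration]\label{lem:conc}
With probability at least $1-\delta$, all unit $v$ satisfy $\frac1N\sum_iF(U_i(v)-\Xi)\ge1/4$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Work on the event of Lemma~\ref{lem:conc}. In $W_v(\ip v\mu-r)$, the term of a user who was not replaced is at least $F(U_i(v)-\Xi)$. The term of a replaced user falls below this by at most $2B$. Hence
\[
W_v(\ip v\mu-r)\ge\tfrac14-2B\eps\ge\tfrac14-2e^{-88\ell}>0 .
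\]
Since $\psi$ and $F$ are odd, $W_v(\ip v\mu+r)=-W_{-v}(\ip{-v}\mu-r)<0$. So every root $a_v$ is within $r$ of $\ip v\mu$. It follows that $|\ip v{\widehat\mu-\mu}|\le2r$ for $v\in\mathcal V$, and therefore $\|\widehat\mu-\mu\|\le4r$.
\end{proof}

\subsection{Expectation}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Write $y=y_{i,1}(v)$ and $U=U_i(v)$. Since $\beta<k/n$ and $T\ge100$,
\[
4\Xi\le n\E y\le4\Xi+2\sqrt{k\ell}=\ell\Big(\frac{8\arsinh T}T+\frac2{\sqrt T}\Big)\le\ell .
\]
Thus $\E y^2\le\theta^2+(\ell/n)^2\le2\ell/n$, which is the first claim.

Put $\tilde y=[y]_T$, $u=\E\tilde y$ and $c=\E\sqrt{1+\tilde y^2}$. Then $1\le c\le2$ and $c>|u|$. Clipping changes the mean by at most $\E y^2/T\le2k/n$, so
\[
2\Xi+2\le nu\le2\ell .
\]
By independence, $\E e^{\pm U}=(c\pm u)^n$. We have $(c-u)/(c+u)\le e^{-2u/c}\le e^{-u}$. Since $u\le1$, we also have $c+u\ge e^{u/2}$. Therefore
\[
\E\sinh(U-\Xi)\ge\tfrac12e^{-\Xi}(c+u)^n\big(1-e^{2\Xi-nu}\big)\ge\tfrac e2(1-e^{-2})>1 .
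\]

It remains to account for the outer clipping. Note that
\[
e^{2\psi(y)}=1+2\tilde y^2+2\tilde y\sqrt{1+\tilde y^2}\le1+2\tilde y+4\tilde y^2 .
\]
Hence $\E e^{2U}\le e^{4\ell+8\ell}=B$. Finally,
\[
F(x)\ge\sinh x-\frac{((\sinh x)_+)^2}B\ge\sinh x-\frac{e^{2x}}{4B},
\]
so the clipping costs at most $1/4$ in expectation.
\end{proof}

\subsection{Uniform Concentration}

The map $y\mapsto\sum_j\psi(y_j)$ on $\R^n$ has Lipschitz constant $\sqrt n$. To avoid losing this factor, we treat its linear part separately.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $H(y)=\sum_j(\psi(y_j)-y_j)$. We have $|\psi'(x)-1|\le|x|$ almost everywhere, so $H$ is $B^2$-Lipschitz on the ball of radius $B^2$ about the origin. Let $\Pi$ be the projection onto that ball, and define
\[
f(y)=F\Big(\sum_jy_j+H(\Pi y)-\Xi\Big)-2B\min\{1,\|y\|/B^2\}.
\]
This function takes values in $[-3B,B]$. Checking the inside and the outside of the ball separately gives
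\begin{equation}\label{eq:sandwich}
0\le F\Big(\sum_j\psi(y_j)-\Xi\Big)-f(y)\le\frac{4\|y\|}B .
\end{equation}
Put $f_i(v)=f(y_{i,1}(v),\dots,y_{i,n}(v))$. Lemma~\ref{lem:exp} gives $\E f_i(v)\ge3/4-4\sqrt{2\ell}/B\ge1/2$.

Since $F$ is $2B$-Lipschitz,
\[
|f(y)-f(y')|\le2B\Big|\sum_j(y_j-y_j')\Big|+3B^3\|y-y'\| .
\]
Let $A_i$ be $4B^3\theta$ times the matrix whose $n+1$ rows are $\sum_j(z_{i,j}-\mu)$ and the vectors $z_{i,j}-\mu$. Then $|f_i(v)-f_i(v')|\le\|A_i(v-v')\|$. Using $n\beta\le k\le\ell$,
\[
\E\|A_i\|_F^2\le16B^6\theta^2(2nd+2n^2\beta)\le64B^6\ell^2d .
\]
Apply Lemma~\ref{lem:unif} to $-f_i$, and then the bounded differences inequality. With probability at least $1-\delta$,
\[
\sup_v\frac1N\sum_i(\E f_i(v)-f_i(v))\le24B^3\ell\sqrt{\frac dN}+4B\sqrt{\frac{\log(1/\delta)}N}\le28B^3\ell\sqrt\eta .
\]
The right side is at most $28\ell e^{-14\ell}<1/4$. The left inequality in~\eqref{eq:sandwich} completes the proof.
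\end{proof}

\section{Hardness}\label{sec:hard}

We use the standard two-point argument. Suppose that two instances have targets at distance $2\Delta$, and that their observation laws dominate a common measure of mass greater than $2\delta$. Then $\MM\ge\Delta$. By averaging, an instance may be replaced by a mixture of instances with the same target.

\subsection{The Lower Bound in Theorem~\ref{thm:minimax}}

The main step is the following construction.

\begin{lemma}[Hiding a direction]\label{lem:hide}
Let $k\ge1$. There is $\Delta=\Omega(\rho)$ with the following property. For each unit $v$, there is a random procedure that chooses a distribution with mean $\Delta v$ and covariance at most $\I$, draws a batch from it, and changes at most $k$ samples. There is also an event, called \emph{overflow}, such that:
\begin{enumerate}
\item The law of the resulting batch, restricted to the event of no overflow, does not depend on $v$.
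\item Its law restricted to overflow does not depend on $v$ once each sample is multiplied by an independent uniform sign.
\item If $\nu$ counts the nonzero samples, then $\Pr[\text{overflow}]\le\E[\nu\mathbf 1_{\text{overflow}}]\le\min\{1,\eta\}/1000$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
This proof is valid for all $\eps,\alpha<1/2$. Three of the four terms are standard, and the first two appear in~\cite{ABLY}.

The all-zero data set is consistent with $\mu=\pm\sqrt\beta e_1$, so $\MM\ge\sqrt\beta$.

For $\eps>0$, put mass $u=\eps/(4n)$ at $e_1/\sqrt u$ and the rest at $0$. By Markov's inequality, with probability at least $3/4$ the adversary can erase every nonzero batch. So $\MM=\Omega(\sqrt{\eps/n})$.

For uncorrupted $\mathcal N(\mu,\I)$ data, Anderson's lemma shows that the sample mean is minimax for the loss $\mathbf 1\{\|\widehat\mu-\mu\|>r\}$. The upper $\delta$-quantile of $\chi_d^2$ is $\Omega(d+\log(1/\delta))$, which gives the sampling term.

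It remains to show $\MM\ge\Delta/2$ when $k\ge1$. Run the procedure of Lemma~\ref{lem:hide} independently for every user. At least one of the following cases holds.

\textbf{Case 1 ($\eps\ge\eta/3$).} With probability at least $0.99$, at most $\eps N$ users overflow, and the adversary replaces their batches by zeros. Restricted to this event, the observation law does not depend on $v$. Apply the two-point argument to $v=\pm e_1$.

\textbf{Case 2 ($\eta N\le48\log(1/\delta)$).} With probability at least $e^{-2\eta N/1000}\ge\sqrt\delta>2\delta$, no user overflows. The two-point argument applies again.

\textbf{Case 3 ($d\ge\max\{16,\eta N/3\}$).} Write the law of one observed batch as $\mathsf G+\mathsf O_v$, where $\mathsf O_v$ is the overflow part. Let $\mathsf O$ be its sign-randomized version. Then $d\mathsf O_v/d\mathsf O\le2^\nu$, so the log-sum inequality gives
\[
\mathrm{KL}(\mathsf G+\mathsf O_v\,\|\,\mathsf G+\mathsf O)\le\E[\nu\mathbf 1_{\text{overflow}}]\le\eta/1000 .
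\]
By the Varshamov--Gilbert bound, there are at least $e^{d/8}$ unit vectors at pairwise distance at least $1$. For $v$ uniform among them, the mutual information between $v$ and the data is at most $3d/1000$. By Fano's inequality, the error is at least $\Delta/2$ with probability at least
\[
1-\frac{3d/1000+\log2}{d/8}>\frac12 .\qedhere
\]
\end{proof}

\subsection{Hiding a Direction}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
\textbf{Parameters.} Let $x=L/k\ge1$, and put
\[
D=\frac k{16}\log(ex),\qquad s=\frac DL,\qquad p=\frac{e^{-11}L}n,\qquad q=4ps^2,\qquad w=\frac{e^{-5D}}4 .
\]
Then $s\le1/16$ and $nq\le D^2/L\le D/16$. We have $\log^2y\le16e^{-2}\sqrt y$ for $y\ge1$, so
\[
\frac{4enq}k\le\frac{e\log^2(ex)}{64x}\le\frac1{4\sqrt{ex}} .
\]
Consequently
\begin{equation}\label{eq:gamma}
\gamma:=(4enq/k)^k\le e^{-8D}/4 .
\end{equation}

\textbf{Two types of users.} A user has type 2 with probability $w$ and type 1 otherwise. Each sample is \emph{near} with probability $p$. A sample that is not near is either \emph{far} or zero. Near and far samples carry a sign, according to the following table.
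\begin{center}
\begin{tabular}{c|c|c}
 & sign of a near sample & a sample that is not near\\\hline
type 1 & uniform & far with sign $+$ with probability $q$\\
type 2 & has mean $s$ & far with sign $+$, or with sign $-$, with probability $q$ each
\end{tabular}
\end{center}
A near sample with sign $\sigma$ equals $a_1\sigma g$, and a far sample with sign $\sigma$ equals $a_2\sigma g$. Here $g$ is a fresh standard Gaussian vector conditioned on $\ip vg>0$, and
\[
a_1=(2p)^{-1/2},\qquad a_2=\frac{psa_1}{(1-p)q}.
\]
We have $\E g=\sqrt{2/\pi}\,v$ and $\E gg^\top=\I$. So both types have mean $\Delta v$, where $\Delta=s\sqrt{p/\pi}=\Omega(\rho)$. Both have second moment at most $\big(\frac12+\frac1{4(1-p)}\big)\I\preceq\I$. The adversary may be assumed to know the classes and signs, since it can draw them from their conditional law given the data.

\textbf{Overflow.} Let $S$ be the set of near positions, and say that the batch overflows if $|S|>L$. Such a batch is left unchanged. A uniform sign times $g$ is a standard Gaussian, which gives property 2.

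If $L=n$, overflow is impossible. Otherwise $e^{-L}\le\min\{1,\eta\}$. Given $S$, the expected number of far samples is at most $2nq\le L$. Hence
\[
\E[\nu\mathbf 1_{|S|>L}]\le2\E[|S|\mathbf 1_{|S|>L}]\le2e^{-10L}\E e^{11|S|}\le2e^{-9L}.
\]
Since $L\ge1$, property 3 follows.

\textbf{Patterns.} Now condition on $S$, with $|S|\le L$. This does not change the law of the type. The \emph{pattern} of the batch is $(\sigma,\omega)$, where $\sigma\in\{\pm1\}^S$ lists the near signs and $\omega\in\{0,+,-\}^{[n]\setminus S}$ describes the other samples. Let $\mathsf Q$ be its law. We will modify the pattern so that all signs become uniform.

Let $\mathsf U$ be the uniform law on $\{\pm1\}^S$. Let $\mathsf R$ be the product of $\mathsf U$ and the type 2 law of $\omega$. With respect to $\mathsf R$, type 2 has density
\[
\varphi(\sigma)=\prod_{j\in S}(1+s\sigma_j)\in[e^{-2D},e^D].
\]
Type 1 has density at most $(1-2q)^{-n}\le e^D$. So, with $c=we^{-2D}$,
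\begin{equation}\label{eq:dens}
c\,\mathsf R\le\mathsf Q\le e^D\mathsf R,\qquad e^D\gamma\le c,
\end{equation}
where the last inequality is~\eqref{eq:gamma}.

\textbf{Step 1: deletions.} The \emph{level} of a pattern is its number of far samples. Write $\mathsf Q_j$ and $\mathsf R_j$ for the unnormalized restrictions to level $j$. Setting $k$ uniformly chosen far samples to zero maps $\mathsf R_{j+k}$ to a multiple of $\mathsf R_j$. With $n'=n-|S|$, the multiple is
\[
\frac{\binom{n'}{j+k}}{\binom{n'}j}\Big(\frac{2q}{1-2q}\Big)^k\le\frac{(4nq)^k}{k!}\le\gamma .
\]

Process the levels $j\ge1$ from the top down. Let $\mathsf J_j$ be the measure that has arrived at level $j$ from level $j+k$. It is the image of a part of $\mathsf Q_{j+k}$, so~\eqref{eq:dens} gives $\mathsf J_j\le c\mathsf R_j\le\mathsf Q_j$. Leave the part $c\mathsf R_j-\mathsf J_j$ of $\mathsf Q_j$ in place. On the rest of $\mathsf Q_j$, set $\min\{k,j\}$ uniformly chosen far samples to zero.

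Mass that has arrived is never moved again, so at most $k$ samples of any batch change. Every level $j\ge1$ now carries exactly $c\mathsf R_j$.

\textbf{Step 2: sign flips.} Deletions preserve the marginal law $(1-w+w\varphi)\mathsf U$ of $\sigma$. Hence level $0$ now carries $(c'+w\varphi)\mathsf U$ for some constant $c'$. This includes the type 1 batches that had no far sample. They are untouched, and their measure is
\[
(1-w)(1-q)^{n'}\mathsf U\ge\tfrac34e^{-D}\mathsf U .
\]

For $j\in S$, put $\varphi_j(\sigma)=\prod_{i\in S,\,i<j}(1+s\sigma_i)$. For each $\sigma$ and each $j$ with $\sigma_j=+1$, take untouched mass $ws\varphi_j(\sigma)\mathsf U(\sigma)$ at $\sigma$, and negate its $j$th sample. The total mass taken at $\sigma$ is at most
\[
wDe^D\mathsf U(\sigma)\le\tfrac14e^{-3D}\mathsf U(\sigma).
\]
So these pieces can be chosen disjoint, and each affected batch has just one sample changed.

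Since $\varphi_j$ does not depend on $\sigma_j$, the net change of density at $\sigma$ is
\[
-w\sum_{j\in S}s\sigma_j\varphi_j(\sigma)=-w(\varphi(\sigma)-1).
\]
Level $0$ therefore carries a constant multiple of $\mathsf U$.

\textbf{Conclusion.} After both steps, the signs are independent and uniform given the classes. The law of the classes does not depend on $v$, and the changes were independent of the vectors $g$. Given the classes, the nonzero samples are thus independent centered Gaussians with covariance $a_1^2\I$ or $a_2^2\I$. This proves property 1.
\end{proof}

\subsection{The Lower Bound in Theorem~\ref{thm:break}}

Here $\kappa\le1/50$ and $\kappa N\ge4$. We work on the first coordinate axis.

\begin{lemma}\label{lem:couple}
Let $P$ and $Q$ have variance at most one and means $\mu_P,\mu_Q$. Suppose that $P^n$ and $Q^n$ can be coupled to differ in at most $2k$ positions with probability at least $4\kappa$. Then $\MM\ge|\mu_P-\mu_Q|/2$.
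\end{lemma}
\begin{proof}
Couple the users independently. By Chebyshev's inequality, with probability at least $3/4$ at least $2\kappa N\ge\kappa N+2$ pairs of batches differ in at most $2k$ positions. At most $2\lfloor\eps N\rfloor$ other pairs remain. Each of the two adversaries draws the other data set from its conditional law. They split the remaining pairs between them, and they split the disagreements within each close pair. Each copies the other's values on its share, which makes the two data sets equal. The two-point argument applies.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:break}]
The bound $\MM\ge\sqrt\beta$ was shown above.

\textbf{Case 1 ($\Gamma_0\le64$).} Then $h\ge(n-2k)/2\ge n/128$, so
\[
\Gamma_0-1\le64\log\Gamma_0=O\Big(\frac{k+\log(1/\kappa)}n\Big).
\]
Since $\eta\ge0.49$, we have $\rho=\sqrt{k/n}$, and we have already shown $\MM=\Omega(\rho)$.

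For the other term, choose $p$ with $(1-p)^n=4\kappa$. Let $P$ be the point mass at $0$. Let $Q$ put mass $p$ at $(p(1-p))^{-1/2}$ and the rest at $0$. Lemma~\ref{lem:couple} applies, and
\[
\mu_Q^2=(4\kappa)^{-1/n}-1\ge\frac{\log(1/\kappa)}{2n}.
\]

\textbf{Case 2 ($\Gamma_0>64$).} Put $p=16/\Gamma_0<1/4$ and $a=p^{-1/2}$. Let $P$ and $Q$ be supported on $\{0,a\}$, with $P(a)=Q(0)=p$. Their means differ by at least $\sqrt{\Gamma_0}/8$.

Split the positions into $u=\lceil n/2\rceil=h+k$ cells of size at most two. On each cell the two product laws overlap in mass at least $p$. So we can couple them to agree with probability at least $p$, independently across cells. If at least $h$ cells agree, the batches differ in at most $2k$ positions.

The distribution $\mathrm{Bin}(u,h/u)$ has median $h$. By thinning its successes, and using $up\ge8(n-2k)\kappa^{1/h}\ge8h\kappa^{1/h}$, we get
\[
\Pr[\mathrm{Bin}(u,p)\ge h]\ge\tfrac12\min\{1,up/h\}^h\ge4\kappa .
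\]
Lemma~\ref{lem:couple} now gives $\MM\ge\sqrt{\Gamma_0}/16$.
\end{proof}

\end{document}
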